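\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Sub-Gaussian Estimation of a Mean Difference from Partially Paired Data: The Cost of Unknown Optimal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In paired studies, some subjects usually provide only one of their two measurements. Li et al.\ (2021) proved that weighted mean differences for such data are asymptotically normal, and that estimating the optimal weights costs nothing in the limit. We give a finite-sample counterpart that holds uniformly over all distributions with finite variance. Let $\pi$ be the proportion of incomplete pairs. Given a bound $v$ on the optimally weighted variance, but not the weights, our estimator has squared error at most $\{2+o(1)\}K(\pi)v\log(1/\delta)$ with probability $1-\delta$. Here $K(\pi)=1$ for $\pi\le1/4$, and $K(\pi)=1/\{4\sqrt\pi(1-\sqrt\pi)\}$ otherwise. This constant is optimal when $\pi\le 1/4$, and for every $\pi$ when one group is fully observed. In that design, unknown weights are therefore free exactly when at most a quarter of the pairs are incomplete. A second estimator needs no variance bound. It attains the optimal constant $1$ for $\pi\le1/40$ and a constant of at most $3K(\pi)/2$ in general.
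\end{abstract}

\section{Introduction}
Paired studies rarely end with every pair intact. Li \emph{et al.}\ (2021) \cite{li} describe a prostate cancer study in which at least half of the patients missed each follow-up measurement, and a breast cancer study in which tissue scores were missing from both members of the pair at lower rates. Biomarker data can also contain rare, very large values. It is then useful to have an error bound that holds at the sample size in hand, however heavy the tails are.

Let $(Y_1,Y_2)$ have distribution $P$, and put $W=Y_1-Y_2$ and $D=\E W$. We assume that data are missing completely at random (MCAR), meaning that the missingness indicators are jointly independent of the outcomes. Conditionally on these indicators, the data are $N=n_0+n_1+n_2$ independent records $O_1,\dots,O_N$ of three types.
\begin{center}
\begin{tabular}{lccc}
\hline
Type $j$ & 0 & 1 & 2\\
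\hline
Observed & $(Y_1,Y_2)$ & $Y_1$ only & $Y_2$ only\\
Number of records & $n_0\ge1$ & $n_1$ & $n_2$\\
\hline
\end{tabular}
\end{center}
We write $\pi_j=n_j/N$ and $\pi=\pi_1+\pi_2$. Terms belonging to a type with $n_j=0$ are omitted throughout.

Methods that combine the three types include those of Lin (1971) \cite{lin}, Bhoj (1978) \cite{bhoj} and Amro and Pauly (2017) \cite{amro}. Theorem~1 of Li \emph{et al.}\ \cite{li} gives the normal limit of a weighted mean difference under finite variances, and the limit is the same for known and for root-$n$ consistent weights. Berrett (2024) \cite{berrett} obtained the semiparametric efficiency bound for general missingness patterns and attained it under regularity conditions. These results do not give Gaussian tails uniformly over finite-variance distributions. For one complete sample, such tails were obtained with the sharp constant by Catoni (2012) \cite{catoni}, given a variance bound, and by Lee and Valiant (2021) \cite{lv}, without one. See also van Parys and Zwart (2026) \cite{vpz}. For incomplete data, Ma \emph{et al.}\ (2024) \cite{ma} determined minimax quantiles for mean estimation up to constant or logarithmic factors.

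In this paper, we prove Gaussian tail bounds whose variance is that of the best weights, although those weights are unknown and cannot be estimated uniformly well. We assume only MCAR and finite variances. We also prove lower bounds, which show that the cost of unknown weights has a phase transition at $\pi=1/4$.

\section{Methods}
\subsection{Sub-Gaussian estimators of the mean difference}
For $j=1,2$, let $U_j\in\mathbb R^d$ be a fixed vector of functions of $Y_j$ with first coordinate $Y_j$. The basic case is $d=1$. Let $\mathcal P$ be the set of distributions under which $U_1$ and $U_2$ are square integrable. Using superscripts $C$ and $I$ for means over complete and incomplete records, the estimator $\bar W^C+\sum_{j=1}^2b_j^\top(\bar U_j^I-\bar U_j^C)$ is unbiased, with variance
\[
V(b)=\frac{\Var(W-b_1^\top U_1-b_2^\top U_2)}{n_0}+\frac{\Var(b_1^\top U_1)}{n_1}+\frac{\Var(b_2^\top U_2)}{n_2}.
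\]
Our benchmark is $V_*=\min_bV(b)$. The weighted mean differences of \cite{li} have $d=1$ and $b=(1-w_1,w_2-1)$ with $w_1,w_2\in[0,1]$. We call their smallest variance $V_{\rm o}$, so that $V_*\le V_{\rm o}$. Define
\[
K(\pi)=\begin{cases}1,&\pi\le1/4,\\[2pt] \dfrac1{4\sqrt\pi(1-\sqrt\pi)},&\pi>1/4,\end{cases}
\qquad
K_{\rm a}(\pi)=\min\left[\frac32K(\pi),\ \max\left\{1,\frac{39}{40(1-\pi)}\right\}\right].
\]

We construct an estimator $\hat D_v$ that uses a bound $v\ge V_*$, and an adaptive estimator $\hat D_{\rm a}$ that does not. Both compare candidate descriptions of $P$ two at a time. For an error probability $\delta\in(0,1)$, put $L=\log(1/\delta)$ and $\Lambda=L+c_0d\log N$, where $c_0$ is the absolute constant chosen in Appendix~A. Let $\kappa=K(\pi)$ for $\hat D_v$ and $\kappa=K_{\rm a}(\pi)$ for $\hat D_{\rm a}$, and set
\[
\kappa_0=\max\left\{1,\frac1{2\pi_0}\right\},\qquad r=\left(\frac{2\kappa\Lambda}{N-2\kappa\Lambda}\right)^{1/2}.
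\]

A \emph{candidate} $\xi=(\theta,\sigma,g_1,g_2)$ consists of a rational number $\theta$, a scale $\sigma$, and affine functions $g_j$ of $U_j$ with rational coefficients. For $\hat D_v$ the scale is $\sqrt{Nv}$. For $\hat D_{\rm a}$ it is any positive rational number. The candidate has interval $[\theta-r\sigma,\theta+r\sigma]$ and scores
\[
f_0=(W-\theta-g_1-g_2)/\pi_0,\qquad f_j=g_j/\pi_j\quad(j=1,2).
\]
Write $\xi\prec\xi'$ if $\theta+r\sigma<\theta'-r\sigma'$. For such a pair, let $t=\sigma/(\sigma+\sigma')$ and $t'=1-t$. Define $q\in[1/3,2/3]$ and $q'=1-q$ by
\begin{equation}\label{q}
q=\begin{cases}
1/2&\text{for }\hat D_v,\\
(1+t)/3&\text{for }\hat D_{\rm a}\text{ if }K_{\rm a}(\pi)=3K(\pi)/2,\\
1/2+(2t-1)/[6\{1+(2t-1)^2\}]&\text{for }\hat D_{\rm a}\text{ otherwise}.
\end{cases}
\end{equation}
For $j=0,1,2$, let
\[
A_j=\frac{1+rf_j/\sigma}{1+r^2},\qquad A_j'=\frac{1-rf_j'/\sigma'}{1+r^2},\qquad k_j=tA_j+t'A_j',\qquad \omega_j=\frac{\kappa_0}{\max(\kappa_0,k_j^2)}.
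\]
Define $x_1,x_2$, and then $x_0$, by
\begin{equation}\label{x}
x_j=\frac t\kappa\,\omega_j(A_j^2-k_j^2)\quad(j=1,2),\qquad
\sum_{j=0}^2\pi_jx_j=\frac t\kappa\Big(\sum_{j=0}^2\pi_jA_j^2-1\Big).
\end{equation}
Define $x_j'$ in the same way with $t',A_j'$ in place of $t,A_j$. Both $x_j$ and $x_j'$ can be computed from a record of type $j$. On such a record, set
\[
F=1+\frac{x_j}{2q},\qquad F'=1+\frac{x_j'}{2q'}.
\]
These numbers are positive by Lemma~\ref{pair}. Round $F$ to $G=\min(N^2,\lceil NF\rceil/N)$, and likewise $F'$ to $G'$. The comparison of $\xi$ with $\xi'$ uses
\[
S=\sum_{i=1}^N\log G(O_i)+\frac{t\Lambda}{q},\qquad S'=\sum_{i=1}^N\log G'(O_i)+\frac{t'\Lambda}{q'}.
\]
It discards $\xi$ if $S\ge\Lambda$, and it discards $\xi'$ if $S'\ge\Lambda$. The estimator is the supremum of $\theta-r\sigma$ over the candidates that no comparison discards, or zero if there are none. It is measurable because the set of candidates is countable. The following theorem is proved in Appendix~A.

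\begin{theorem}\label{upper}
Assume MCAR and $N\ge2$. There are absolute constants $c_0,c_1$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $2\Lambda<n_0$ and $v>0$. For every $P\in\mathcal P$ with $V_*\le v$, with probability at least $1-\delta$,
\[
(\hat D_v-D)^2\le2K(\pi)\,v\,\frac{\Lambda}{1-2\Lambda/n_0}.
\]
\item[(b)] Let $2\Lambda<n_0$. For every $P\in\mathcal P$, with probability at least $1-\delta$,
\[
(\hat D_{\rm a}-D)^2\le2K_{\rm a}(\pi)\,V_*\,\frac{\Lambda}{1-2\Lambda/n_0}.
\]
\item[(c)] Suppose instead that $L\ge3$ and $\eta=d\log(L/\pi_0)/L+L/n_0\le1/c_1$. Versions of the two estimators computed from block averages satisfy these bounds with $\Lambda/(1-2\Lambda/n_0)$ replaced by $(1+c_1\eta)L$.
\end{enumerate}
\end{theorem}

For a normal estimator with variance $V_*$, the $(1-\delta)$ quantile of the squared error is $\{2+o(1)\}V_*L$ as $\delta\to0$. A constant of $1$ thus matches what known weights achieve on normal data.

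\subsection{Power and optimality of the constants}
Let $\varrho^2$ be the bound in Theorem~\ref{upper}(a). The test that rejects $H_0:D=0$ when $|\hat D_v|>\varrho$ has level at most $\delta$, and it has power at least $1-\delta$ when $|D|>2\varrho$. Both statements hold in finite samples for every $P$ with $V_*\le v$. Some restriction of this kind is needed for a nontrivial test of a mean \cite{bs}.

Let $R_*$ be the infimum of the numbers $R$ for which some estimator, possibly depending on $v$ and $\delta$, satisfies $\Pr(|\hat D-D|>R)\le\delta$ for every $P\in\mathcal P$ with $V_*\le v$. Define $R_{\rm o}\le R_*$ in the same way from the smaller class with $V_{\rm o}\le v$. The next theorem is proved in Appendix~B.

\begin{theorem}\label{lower}
Let $d=1$, fix the proportions $\pi_j$, and let $L\to\infty$ and $L/N\to0$. The bound $v>0$ may vary with $N$.
\begin{enumerate}
\item[(a)] In every design, $\liminf R_{\rm o}^2/(2vL)\ge1$ and $\limsup R_*^2/(2vL)\le K(\pi)$. In particular, both ratios tend to $1$ when $\pi\le1/4$.
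\item[(b)] If one group is fully observed, then $R_*^2/(2vL)\to K(\pi)$.
\item[(c)] If one group is fully observed, then $R_{\rm o}^2/(2vL)\to1$ if and only if $\pi\le1/4$.
\end{enumerate}
\end{theorem}

By part (c), the threshold is still $1/4$ when the benchmark weights are confined to $[0,1]$, as in \cite{li}. The lower bounds also apply to estimators that do not use $v$. Hence $K_{\rm a}$ is optimal in every design with $\pi\le1/40$, and it is within a factor $3/2$ of optimal for every $\pi$ when one group is fully observed.

\subsection{Relationships to existing methods}
For a weight vector $b$ chosen in advance, one can split the data into blocks and apply the estimator of Lee and Valiant \cite{lv} to the weighted mean differences of the blocks. This gives squared error $\{2+o(1)\}V(b)L$ in the regime of Theorem~\ref{lower}. For $d=1$, the worst-case ratio $V(b)/V_*$ is infinite unless $b=0$, as the case $Y_1=Y_2$ shows. For $b=0$ it equals $1/(1-\pi)$, because $V_*\ge\Var(W)/N$ by the Cauchy--Schwarz inequality, with equality when $Y_1=2Y_2$. Both of our constants are strictly below $1/(1-\pi)$ for every $\pi>0$. At $\pi=0$, Theorem~\ref{upper}(c) recovers the leading constant of \cite{lv}.

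With one group fully observed, the choice of $b$ is the power tuning of prediction-powered inference \cite{ppi}. Mani \emph{et al.}\ (2025) \cite{mani} quantified a finite-sample variance cost of estimating this coefficient. The cost in Theorem~\ref{lower} is different in that it persists in the leading term as $N\to\infty$.

Taking $d>1$ allows nonlinear adjustments. As the spans of the features become dense in $L_2$, the benchmark $V_*$ decreases to the efficient variance of Berrett \cite{berrett}. The constants $K$ and $K_{\rm a}$ do not depend on $d$.

Estimation by pairwise tests goes back to Le Cam \cite{lecam} and Birg\'e \cite{birge}. Juditsky and Nemirovski \cite{jn} used it for near-optimal estimation of linear functionals over unions of convex sets. Quadratic bounds on exponential moments are the device of Catoni \cite{catoni}. The new ingredient is the allocation (\ref{x}), which splits one quadratic between complete and incomplete records so that the constant is exact.

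\section{Examples}
\subsection{Rare large values}
Weighted sample means cannot satisfy Theorem~\ref{upper}. Let $n_1\ge1$ and $Y_2=0$. Let $Y_1$ equal $\pm1$ with probability $h/2$ each and $0$ otherwise, where $h=4\{\delta/(n_0n_1)\}^{1/2}$. Then $D=0$ and $V_{\rm o}=h/(n_0+n_1)$. For fixed proportions and small $\delta$, we have $h(n_0+n_1)\le1/2$. With probability at least
\[
n_0n_1(h/2)^2(1-h)^{n_0+n_1}\ge2\delta,
\]
each of the two samples of $Y_1$ has exactly one nonzero value, and both values are $+1$. On this event, any weights in $[0,1]$, however they are chosen from the data, give a squared error of at least
\[
\frac1{(n_0+n_1)^2}=\frac{\sqrt{n_0n_1}}{4(n_0+n_1)}\,\delta^{-1/2}\,V_{\rm o}.
\]
Theorem~\ref{upper} replaces this polynomial dependence on $1/\delta$ by a logarithmic one.

\subsection{The missingness rates of two biomarker studies}
In the breast cancer study of \cite{li}, the two reported missing proportions add up to at most $24\%$ for every protein, so $K=1$. In the prostate cancer study, the baseline is fully observed and $\pi$ is $0.50$ or $0.61$, which is beyond the threshold. The table gives the constants at these and other rates. It illustrates the designs only, since both studies are far too small for Theorem~\ref{upper} to apply.
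\begin{center}
\begin{tabular}{lccccc}
\hline
Incomplete proportion $\pi$&0.025&0.25&0.50&0.61&0.90\\
\hline
Best fixed weight, $1/(1-\pi)$&1.03&1.33&2.00&2.56&10.00\\
No variance bound, $K_{\rm a}(\pi)$&1&1.30&1.81&2.19&7.70\\
Known variance bound, $K(\pi)$&1&1&1.21&1.46&5.14\\
\hline
\end{tabular}
\end{center}

\section{Discussion}
We have obtained finite-sample Gaussian tail bounds for partially paired data in terms of the optimally weighted variance, with no moment condition beyond the second. For a fixed distribution, estimated weights have no asymptotic cost. Uniformly over distributions with $V_*\le v$, and at high confidence, this remains true when $\pi\le1/4$ and can fail for every larger $\pi$.

The results describe what is statistically attainable. The constant $c_0$ from our proof is large, the bounds are sharp only as $\delta\to0$, and we give no efficient algorithm for the comparisons. The estimators depend on $\delta$. For adaptive estimation, this is unavoidable even with one complete sample \cite{dllo}.

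Two constants remain undetermined. One is the best adaptive constant for $\pi>1/40$, and we do not claim that the threshold $1/40$ is sharp. The other is the best constant for a given design with missing values in both groups and $\pi>1/4$, which lies between $1$ and $K(\pi)$.

\appendix
\section{Proof of Theorem 1}
We first record that
\begin{equation}\label{K}
K(\pi)=\max_{0\le s\le1}\frac{1+s}{2(\pi_0+\pi s^2)}.
\end{equation}
For $\pi\ge1/4$, this follows from the identity
\[
\pi_0+\pi s^2-2\sqrt\pi(1-\sqrt\pi)(1+s)=(s\sqrt\pi-1+\sqrt\pi)^2,
\]
whose right side vanishes at a point of $[0,1]$. The maximum in (\ref{K}) is nondecreasing in $\pi$ and at least $1$, which settles $\pi<1/4$. It follows that $K$ and $K_{\rm a}$ are nondecreasing and that $\kappa_0\le\kappa\le1/\pi_0$. In particular, $r$ is well defined when $2\Lambda<n_0$.

The argument uses three lemmas, given at the end of this appendix. About the data, it uses only that the records are independent, that a complete record gives a copy of a square integrable vector $(W,U_1,U_2)$ with $\E W=D$, and that a record of type $j\ge1$ gives a copy of $U_j$.

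\medskip\noindent\textbf{Step 1: The intervals of retained candidates intersect.}
Let $\xi\prec\xi'$. By Lemma~\ref{pair}, $G,G'\ge1/N$. Moreover $G^q(G')^{q'}\ge1$ on every record. If neither value is capped at $N^2$, this follows from Lemma~\ref{pair}. Otherwise the product is at least $N^{2/3}N^{-2/3}=1$. Hence $qS+q'S'\ge\Lambda$, so one of the two candidates is discarded. The intervals of the retained candidates therefore intersect pairwise, and the estimator lies in each of them.

\medskip\noindent\textbf{Step 2: Counting the comparisons.}
Let $\mathcal G$ be the class of all functions $G$ and $G'$ arising from pairs $\xi\prec\xi'$. We use Warren's bound \cite{warren} in the form given by Goldberg and Jerrum \cite{gj}: for $J\ge p$, any $J$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(8e\Delta J/p)^p$ sign vectors in $\{-1,0,1\}^J$.

A pair of candidates is described by $p=4d+8$ real parameters. At a fixed record, $F$ equals one of at most four rational functions of these parameters, selected by the signs of $k_1^2-\kappa_0$ and $k_2^2-\kappa_0$. All numerators and denominators have degree bounded by an absolute constant. The value of $G$ is determined by these two signs and by comparing the four functions with $l/N$ for $l=1,\dots,N^3$. Where a rational function is defined, it has the sign of its numerator times its denominator. So $G$ is determined by the signs of at most $5N^3$ polynomials of degree at most an absolute constant $\Delta$. The same holds for $G'$.

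Apply the bound with $J=5pN^7$, repeating polynomials if necessary. On any $N^4$ records, $\mathcal G$ has at most
\[
\mathcal N=2(40e\Delta N^7)^{4d+8}
\]
distinct restrictions. Choose $c_0$ so that $3+\log\mathcal N\le c_0d\log N$ for all $N\ge2$ and $d\ge1$.

\medskip\noindent\textbf{Step 3: A nearly correct candidate is retained.}
Fix an allowed scale with $\sigma^2\ge NV_*$, and let $b$ minimize $V(b)$. For $\theta=D$ and $g_j=b_j^\top(U_j-\E U_j)$, we have $\E f_j=0$ and $\sum_j\pi_j\E f_j^2=NV_*$. By continuity, for each $\varepsilon>0$ there is a candidate $\xi$ with this scale such that $|\theta-D|\le\varepsilon$ and, for both signs,
\begin{equation}\label{good}
\sum_{j=0}^2\pi_j\E\left(\frac{1\pm rf_j/\sigma}{1+r^2}\right)^2\le\frac1{1+r^2}+\frac1{2N}=1-\frac{2\kappa\Lambda}N+\frac1{2N}.
\end{equation}
Consider a comparison $\xi\prec\xi'$. Under MCAR, $x_j$ has the same distribution on a record of type $j$ as on a complete record. Each $x_j$ is integrable, since all three are bounded below and their weighted sum is integrable. Rounding adds at most $1/N$ to $F$. Therefore (\ref{x}) and (\ref{good}) give
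\[
\sum_{i=1}^N\{\E G(O_i)-1\}\le1+\frac{Nt}{2q\kappa}\Big(\sum_{j=0}^2\pi_j\E A_j^2-1\Big)\le2-\frac{t\Lambda}q.
\]
If this comparison discards $\xi$, then $\prod_iG(O_i)e^{1-\E G(O_i)}\ge e^{\Lambda-2}$. The same argument with primes applies when $\xi$ is the right member of the pair. By Lemma~\ref{uniform} and Markov's inequality, the probability that any comparison discards $\xi$ is at most $e^{3-\Lambda}\mathcal N\le\delta$.

By Step 1, the error is at most $r\sigma+\varepsilon$ with probability at least $1-\delta$. Let $\varepsilon\downarrow0$ and, for $\hat D_{\rm a}$, let $\sigma\downarrow\sqrt{NV_*}$. The corresponding events decrease, so the probability bound passes to the limit. Since $Nr^2\le2\kappa\Lambda/(1-2\Lambda/n_0)$, parts (a) and (b) follow.

\medskip\noindent\textbf{Step 4: Block averages.}
Put $m=\max(1,\lfloor n_0/L^2\rfloor)$, $n_0'=\lfloor n_0/m\rfloor$ and $n_j'=\lfloor n_jn_0'/n_0\rfloor$. Form $n_j'$ disjoint blocks of $m$ records of type $j$, and average $(W,U_1,U_2)$ or $U_j$ within each block. The averages have the structure used above, with the same $D$ and with covariances divided by $m$. Their incomplete proportion is at most $\pi$, and their total number $N'$ satisfies
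\[
N'\le n_0'/\pi_0,\qquad \min(n_0,L^2/2)\le n_0'\le2L^2.
\]

Regard $V_*$ as a function of real counts. It is nonincreasing in each count and homogeneous of degree $-1$. It also satisfies
\[
V_*(n_0'+2,n_1',n_2')\le V_*(n_0',n_1'+1,n_2'+1).
\]
To see this, take the minimizer $b$ on the right and use $n_j'b_j/(n_j'+1)$ on the left. With $Z_0=W-\sum_jb_j^\top U_j$, the Cauchy--Schwarz inequality gives
\[
\frac1{n_0'+2}\Var\Big(Z_0+\sum_{j=1}^2\frac{b_j^\top U_j}{n_j'+1}\Big)\le\frac{\Var(Z_0)}{n_0'}+\sum_{j=1}^2\frac{\Var(b_j^\top U_j)}{(n_j'+1)^2},
\]
and adding the terms $n_j'\Var(b_j^\top U_j)/(n_j'+1)^2$ proves the claim. As $n_j'+1\ge n_jn_0'/n_0$, the benchmark for the block averages is
\[
\frac{V_*(n_0',n_1',n_2')}m\le\Big(1+\frac2{n_0'}\Big)\frac{n_0}{mn_0'}V_*(n_0,n_1,n_2)\le\Big(1+\frac2{n_0'}\Big)^2V_*(n_0,n_1,n_2).
\]
Apply (a), with the bound $(1+2/n_0')^2v$, and (b) to the block averages. The new value of $\Lambda$ is at most $(1+3c_0\eta)L$, and $L/n_0'\le2\eta$. For $c_1$ large enough, the hypotheses of (a) and (b) hold and part (c) follows. \hfill$\square$

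\begin{lemma}\label{means}
For $a,a'>0$, define
\[
M=ta+t'a',\quad H=(t/a+t'/a')^{-1},\quad s=\sqrt{H/M}\in(0,1],\quad \Psi=2\{qa+q'a'-a^q(a')^{q'}\}.
\]
In each of the three situations of (\ref{q}),
\[
\kappa\Psi\ge(M-H)\max\left\{\kappa_0,\frac1{\pi_0+\pi s^2}\right\}.
\]
\end{lemma}

\begin{proof}
\textbf{Situation 1.} Here $t=q=1/2$ and $aa'=MH$. Thus $\Psi=2M(1-s)=2(M-H)/(1+s)$. The claim follows from (\ref{K}) and $K(\pi)\ge\kappa_0$.

\medskip\noindent\textbf{Situation 2.} Let $M'=t'a+ta'$. Then $aa'=M'H$ and $qa+q'a'=(2M+M')/3$. Two applications of the arithmetic--geometric mean inequality give
\[
a^q(a')^{q'}=\{aa'\,a^t(a')^{t'}\}^{1/3}\le(M'HM)^{1/3}\le(M'+2\sqrt{HM})/3.
\]
Hence $\Psi\ge\frac43M(1-s)$. Since $\kappa=3K(\pi)/2$, we conclude as in Situation 1.

\medskip\noindent\textbf{Situation 3.} Here $\kappa=\max\{1,39/(40\pi_0)\}\ge\kappa_0$. The concave function $u\mapsto\kappa(1+u/39)(1-\pi u)$ is at least $1$ at both ends of $[0,1]$, and hence throughout. Taking $u=1-s^2$, it suffices to prove
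\begin{equation}\label{gain}
\Psi\ge(M-H)\{1+(1-s^2)/39\}.
\end{equation}
By symmetry and homogeneity, assume $\alpha=2t-1\ge0$, $a=1+z$ and $a'=1-z$ with $|z|<1$. Put $\zeta=2\alpha/(1+\alpha^2)$ and $\beta=2q-1=\zeta/6$. Direct calculation gives
\[
M-H=\frac{(1-\alpha^2)z^2}{1-\alpha z},\qquad s^2=\frac{1-z^2}{1-\alpha^2z^2}\ge1-z^2.
\]
It is therefore enough to show $\Psi\ge(M-H)(1+z^2/39)$. As a function of $z$, $\Psi$ and its first derivative vanish at $0$, and
\[
\Psi''(y)=2(1-\beta^2)(1-y^2)^{-3/2}e^{\beta\artanh y}.
\]

Suppose $z<0$. For $0\le y\le|z|$,
\[
\Psi''(-y)=2(1-\beta^2)(1-y^2)^{-(3-\beta)/2}(1+y)^{-\beta}\ge\frac{2(1-\beta^2)(1+y^2)}{1+\beta|z|}.
\]
Integrating twice and using $\beta\le\alpha$ gives $\Psi\ge(M-H)(1+z^2/6)$.

Suppose $z>0$. In $\Psi=\int_0^z(z-y)\Psi''(y)\,dy$, use $e^{\beta\artanh y}\ge1+\beta y$. The density proportional to $z-y$ on $[0,z]$ has mean $z/3$. Chebyshev's inequality for the increasing functions $1+\beta y$ and $(1-y^2)^{-3/2}$ then gives
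\[
\Psi\ge2C(1-\sqrt{1-z^2}),\qquad C=(1-\zeta^2/36)(1+\zeta z/18).
\]
Write $z=2\tau/(1+\tau^2)$ with $0<\tau<1$, and put $\gamma=\zeta-z$. The map $\tau\mapsto2\tau/(1+\tau^2)$ is $2$-Lipschitz, so
\[
\frac{2(1-\sqrt{1-z^2})}{M-H}=1+\frac{(\tau-\alpha)^2}{1-\alpha^2}\ge1+\frac{\gamma^2}4.
\]
Since $\zeta^3z\le\zeta z\le5z^2/4+\gamma^2$,
\[
C=1+\frac{z^2-\gamma^2}{36}-\frac{\zeta^3z}{648}\ge1+\frac{67z^2}{2592}-\frac{19\gamma^2}{648}.
\]
Finally, $C\ge35/36$, $35/144>19/648$ and $67/2592>1/39$. Hence $C(1+\gamma^2/4)\ge1+z^2/39$, which proves (\ref{gain}).
\end{proof}

\begin{lemma}\label{pair}
If $\xi\prec\xi'$, then $F>0$, $F'>0$ and $F^q(F')^{q'}\ge1$ on every record.
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{means}, we show that
\begin{equation}\label{tangent}
ax_j+a'x_j'\ge-\Psi\qquad\text{for all }a,a'>0.
\end{equation}
This is equivalent to $qaF+q'a'F'\ge a^q(a')^{q'}$. Letting $a\to\infty$ with $a'$ fixed shows $F>0$, and similarly $F'>0$. The choice $a=1/F$, $a'=1/F'$ then gives the lemma.

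By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
atA_j^2+a't'(A_j')^2\ge Hk_j^2.
\end{equation}
For $j=1,2$, this gives $\kappa(ax_j+a'x_j')\ge-\omega_jk_j^2(M-H)\ge-\kappa_0(M-H)$. So (\ref{tangent}) follows from Lemma~\ref{means}.

For $j=0$, definition (\ref{x}) reads
\[
\kappa\pi_0x_0=t\Big[\pi_0A_0^2+\sum_{j=1}^2\pi_j\{(1-\omega_j)A_j^2+\omega_jk_j^2\}-1\Big],
\]
and likewise with primes. By (\ref{cs}),
\begin{equation}\label{zero}
\frac{\kappa\pi_0(ax_0+a'x_0')}M\ge\pi_0s^2k_0^2+\sum_{j=1}^2\pi_j\{s^2+(1-s^2)\omega_j\}k_j^2-1.
\end{equation}
Put $u=s^2/(\pi_0+\pi s^2)$. We claim that $u^2/s^2\le\kappa_0$. For $\pi\le1/2$, this holds because $\pi_0+\pi s^2\ge(1+s^2)/2\ge s$. For $\pi>1/2$, it holds because $(\pi_0+\pi s^2)^2\ge4\pi_0\pi s^2\ge2\pi_0s^2$.

For every real $k$ we have $s^2k^2\ge2uk-u^2/s^2$. Moreover, for $j=1,2$,
\[
\{s^2+(1-s^2)\omega_j\}k_j^2\ge2uk_j-u^2.
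\]
This is immediate if $\omega_j=1$. Otherwise the left side equals $s^2k_j^2+(1-s^2)\kappa_0$, which is at least $2uk_j-u^2/s^2+(1-s^2)u^2/s^2$. Next, $\sum_j\pi_jf_j=W-\theta$ and $\xi\prec\xi'$ imply
\[
\sum_{j=0}^2\pi_jk_j=\frac{1+r(\theta'-\theta)/(\sigma+\sigma')}{1+r^2}\ge1.
\]
The right side of (\ref{zero}) is therefore at least
\[
2u-u^2(\pi_0/s^2+\pi)-1=u-1=-\frac{\pi_0(1-s^2)}{\pi_0+\pi s^2}.
\]
Thus $\kappa(ax_0+a'x_0')\ge-(M-H)/(\pi_0+\pi s^2)$, and Lemma~\ref{means} gives (\ref{tangent}).
\end{proof}

The last lemma uses the classical device of a large auxiliary sample \cite{devroye}.

\begin{lemma}\label{uniform}
Let $O_1,\dots,O_N$ be independent. Let $\mathcal G$ be a countable class of measurable functions with values in $[0,N^2]$ that has at most $\mathcal N$ distinct restrictions to any $N^4$ points. Then
\[
\E\sup_{G\in\mathcal G}\prod_{i=1}^NG(O_i)e^{1-\E G(O_i)}\le e\mathcal N.
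\]
\end{lemma}

\begin{proof}
Generate each $O_i$ by drawing $N^3$ independent copies and choosing one uniformly at random, independently over $i$. Let $\bar G_i$ be the average of $G$ over these copies. Given all $N^4$ copies, the variable $X_G=\prod_iG(O_i)e^{1-\bar G_i}$ has expectation $\prod_i\bar G_ie^{1-\bar G_i}\le1$, and there are at most $\mathcal N$ distinct such variables. Hence $\E\sup_GX_G\le\mathcal N$.

Given $O_1,\dots,O_N$, the expectation of $\bar G_i$ is at most $\E G(O_i)+1/N$. By Jensen's inequality,
\[
\E(X_G\mid O_1,\dots,O_N)\ge e^{-1}\prod_iG(O_i)e^{1-\E G(O_i)}.
\]
Taking the supremum over $G$ and then expectations completes the proof.
\end{proof}

\section{Proof of Theorem 2}
All upper bounds follow from Theorem~\ref{upper}(c). For the lower bound in (a), let $Y_2=0$ and let $Y_1$ be normal with mean $\pm\theta$ and variance $(n_0+n_1)v$, so that $V_{\rm o}=v$. By the Neyman--Pearson lemma, any estimator errs by at least $\theta$ with probability at least $1-\Phi(\theta/\sqrt v)$ under one of the two distributions. Hence $R_{\rm o}\ge\sqrt v\,\Phi^{-1}(1-\delta)=\{1+o(1)\}\sqrt{2vL}$.

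For (b) and (c), assume by symmetry that $n_2=0<n_1$, and put $\lambda=\pi/\pi_0$. Let $Z$ take finitely many values in $(-1,1)$, with $\E Z^2>0$. Define
\begin{gather*}
\mu=\E Z,\qquad T=Z+\lambda\mu,\qquad\Gamma=\E(TZ)>0,\qquad m_\pm=\frac{\E\{T(1\pm Z)\}}{1\pm\mu},\\
B_\pm=\E\{T^2(1\pm Z)\}-\pi(1\pm\mu)m_\pm^2,\qquad I_\pm=\E\,\iota(\pm Z)+\lambda\,\iota(\pm\mu),
\end{gather*}
where $\iota(z)=1+z-\sqrt{1-z^2}\,(1+\artanh z)$. Let $B=\max B_\pm$ and $I=\max I_\pm$, both of which are positive. We claim that
\begin{equation}\label{two}
\liminf\frac{R_*^2}{2vL}\ge\frac{\Gamma^2}{2BI},
\end{equation}
and that the same bound holds for $R_{\rm o}$ if $m_\pm\ge0$.

Fix $\varepsilon\in(0,1/2)$ and $y>0$. Set $h=(1-2\varepsilon)L/(n_0I)$, which tends to zero, and $c=\{n_0v/(hB)\}^{1/2}$. Under $P_\pm$, let $(Y_1,W)$ equal $(y,c(z+\lambda\mu))$ with probability $h(1\pm z)\Pr(Z=z)$ for each value $z$, and let it equal $(0,0)$ otherwise. The two values of $D$ differ by $2hc\Gamma$. Bounding variances by second moments and taking $b_\pm=\pi cm_\pm/y$, we obtain under $P_\pm$
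\[
n_0V(b_\pm)\le\E W^2-2b_\pm\E(WY_1)+b_\pm^2\,\E Y_1^2/\pi=hc^2B_\pm\le n_0v.
\]
So both distributions have $V_*\le v$. If $m_\pm\ge0$, we can take $y$ so large that $b_\pm\in[0,1]$, and then both have $V_{\rm o}\le v$.

Let $\mathbb P_\pm$ denote the laws of the whole data set. Define a reference law $\mathbb Q$ with independent records by replacing $1\pm z$ with $\sqrt{1-z^2}$ in complete records, and by giving $Y_1=y$ probability $h\sqrt{1-\mu^2}$ in incomplete records. Under $\mathbb Q$, the log likelihood ratio $\log(d\mathbb Q/d\mathbb P_\pm)$ is a sum of independent terms. Each term is bounded, and it is $O(h)$ outside an event of probability $O(h)$. Summing over the atoms shows that the total has mean $n_0h\{I_\pm+O(h)\}$ and variance $O(n_0h)$.

By Chebyshev's inequality, both log likelihood ratios are at most $(1-\varepsilon)L$ with $\mathbb Q$-probability tending to one. Eventually, therefore, every event $\mathcal E$ with $\mathbb Q(\mathcal E)\ge1/2$ satisfies
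\[
\mathbb P_\pm(\mathcal E)\ge\tfrac14e^{-(1-\varepsilon)L}>\delta.
\]
Any estimator lies on one side of the midpoint of the two values of $D$ with $\mathbb Q$-probability at least $1/2$. Under the distribution on the other side, it errs by at least $hc\Gamma$ with probability greater than $\delta$. Since $(hc\Gamma)^2=(1-2\varepsilon)vL\Gamma^2/(BI)$, letting $\varepsilon\downarrow0$ proves the claim.

\medskip\noindent\textbf{Situation 1: Unrestricted weights.}
Let $Z=\pm z$ with equal probabilities, where $z^2=1-s^2$ and $0<s<1$. Then $\Gamma=z^2$, $B=z^2(1-\pi z^2)$ and $I=1-s$. The right side of (\ref{two}) equals $(1+s)/\{2(\pi_0+\pi s^2)\}$. By (\ref{K}), its supremum over $s$ is $K(\pi)$. This proves (b).

\medskip\noindent\textbf{Situation 2: Weights in $[0,1]$.}
For an integer $l\ge2$, let $Z$ take the values $1/(l+1)$ and $-1/l$ with probabilities proportional to $(l+1)^3$ and $l^3$. Then
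\[
\E Z=\E Z^2=\mu=\frac1{l^2+l+1},\qquad\E Z^3=0,\qquad\E Z^4=\frac\mu{l^2+l}.
\]
Here $m_-=\lambda\mu$ and $m_+=\lambda\mu+2\mu/(1+\mu)$ are both positive. Using $\lambda\pi_0=\pi$ and $\iota(z)=z^2/2+z^3/6+z^4/8+O(|z|^5)$, we find as $l\to\infty$ that
\[
\Gamma=\mu+\lambda\mu^2,\qquad B_\pm=\mu+(\lambda-\pi)\mu^2+o(\mu^2),\qquad2I_\pm=\mu+(\lambda+\tfrac14)\mu^2+o(\mu^2).
\]
Hence $\Gamma^2/(2BI)=1+(\pi-1/4)\mu+o(\mu)$. If $\pi>1/4$, this exceeds $1$ for a sufficiently large fixed $l$, so $\liminf R_{\rm o}^2/(2vL)>1$. Together with (a), this proves (c). \hfill$\square$

\end{document}
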